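# Harder to Mix: Approximating Joint Service Placement and Request Scheduling with Unequal Bandwidth Demands

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the joint service placement and request scheduling problem of He et al., a request consumes bandwidth at the edge cloud covering it, and storage and computation at the edge cloud serving it. We ask how much approximability is lost when services need different amounts of bandwidth. With identical demands and one service per edge cloud, the ratio $1-1/e\approx0.632$ is attainable. We prove that with two bandwidth demands it is NP-hard to beat $\gamma_1=0.5882\ldots$. We also give a randomized $(1/4-\epsilon)$-approximation for the fully heterogeneous problem. Sharper results hold if services differ only in bandwidth, or if each edge cloud can store only a bounded number of them. For these instances, assuming NP $\not\subseteq$ BPP: (i) if each access link has $m$ channels and each request takes a whole channel or a vanishing fraction of one, the best ratio tends to an explicit constant $\gamma_m$; (ii) for arbitrary demands of at most $1/m$ of a link, it is $1-1/e-\Theta(1/m)$ and at least $1/2$; (iii) for arbitrary demands and weighted services, it is exactly $1/2$.**

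***Index Terms*—mobile edge computing; service placement; request scheduling; hardness of approximation; correlation gap.**

## I. Introduction

A pool of edge clouds must decide which services to store and which requests to serve. He et al. [1] modeled these decisions as the *Service Placement and Request Scheduling (SPRS)* problem. Their model charges a request in two places: storage and computation where it is processed, and wireless bandwidth in the cell where it originates.

If all services have the same demands and each edge cloud stores one service, the number of served requests is a monotone submodular function of the placement [1]. The continuous greedy algorithm [2] then achieves $1-1/e$. For services with different demands, [1] proves NP-hardness and proposes heuristics. We ask: *does mixing large and small requests on the access links lower the achievable ratio, and by how much?*

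It does. A tiny request can displace one that needs a whole channel, so a good placement confines tiny requests to a few cells. One placement affects many cells, and we show that arranging this confinement is NP-hard. When tiny requests are instead scattered at random, with mean $\mu$ per cell, a cell avoids them with probability only $e^{-\mu}$. With $\alpha\triangleq1-1/e$, this leads to the constants

$$\gamma_m\triangleq\min_{\mu\ge0}\frac{\mu+\alpha\,(m-1+e^{-\mu})}{m+\mu},\qquad m=1,2,\ldots\tag{1}$$

Numerically, $\gamma_1=0.5882\ldots$, $\gamma_2=0.6061\ldots$, and $\gamma_3=0.6136\ldots$.

### A. Related Work

For homogeneous SPRS, [1] gives a $1/2$-approximation when each edge cloud stores one service or has unlimited computation. Farhadi et al. [3] obtain a constant factor for a two-time-scale variant under additional conditions. Poularakis et al. [4] charge bandwidth to the serving station, and their rounding algorithm may exceed capacities. Pasteris et al. [5] give a constant factor for heterogeneous storage. The separable assignment problem [6] covers general constraints at the server, but no second constraint at the user's cell. To our knowledge, neither a constant-factor approximation nor hardness below $1-1/e$ was known for heterogeneous SPRS.

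Our reduction uses the partition-system method of Feige [7]. Barman, Fawzi, and Fermé [8] extended that method to find exact thresholds for concave coverage problems. Their objectives are submodular, so their thresholds are at least $1-1/e$. The value of a cell in our problem is not submodular.

The closest algorithmic work is by Goemans and Pan [9], on demand matching. They show that independent sampling from the integral knapsack polytope retains half of the profit, and that this is tight for general profits. Our Lemma IV.1 is a unit-profit version of their bound in which several servers may offer the same user, and Section V adapts their proof. The inequality behind $\gamma_m$ (Theorem IV.3) needs a different argument.

### B. Summary of Contributions

Call an instance *regular* if its services differ only in bandwidth demand, or if each edge cloud can store only a bounded number of services.

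1) We prove that beating $\gamma_m$ is NP-hard, even with identical edge clouds that store one service each, and two bandwidth demands of at most $1/m$ of a link.

2) For regular instances in which each request takes one of $m$ channels or at most a fraction $\rho$ of a channel, we achieve $\gamma_m-O(\sqrt\rho)$. This matches the hardness as $\rho\to0$, for every $m$.

3) For regular instances with arbitrary demands of at most $1/m$ of a link, we achieve $\max\{1/2,\ \alpha m/(m+1)\}-\epsilon$. Without regularity we achieve half of this. No capacity is violated.

4) For regular instances with weighted services and arbitrary demands, we prove matching bounds of $1/2$.

For unweighted regular instances with unrestricted demands, we do not close the gap between $1/2$ and $\gamma_1$.

**Roadmap.** Section II defines the problem. Section III proves hardness, Section IV develops the algorithm, and Section V adds weights. Section VI concludes.

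## II. Problem Formulation

### A. System Model

We use the Generalized SPRS model of [1], with edge clouds $N$, services $L$, and users $U$. Edge cloud $n$ has communication, computation, and storage capacities $K_n,W_n,R_n$. It covers a set $U_n$ of users, called its *cell*, and the cells partition $U$. User $u$ requests service $l_u$, and $a_{un}=1$ indicates that $n$ is a *candidate* to serve $u$. A replica of service $l$ takes storage $r_l$, and each request for it takes bandwidth $\kappa_l$ and computation $\omega_l$. Capacities and demands are positive rationals.

### B. Optimization Formulation

With binary placement variables $x_{ln}$ and scheduling variables $y_{un}$, the problem is

$$\begin{aligned}\max\ &\textstyle\sum_{u,n}y_{un}\\ \text{s.t. }&\textstyle\sum_n y_{un}\le1,\quad y_{un}\le a_{un}x_{l_un},&&\forall u,n,\\ &\textstyle\sum_l r_lx_{ln}\le R_n,\quad \sum_u\omega_{l_u}y_{un}\le W_n,&&\forall n,\\ &\textstyle\sum_{u\in U_n}\kappa_{l_u}\sum_{n'}y_{un'}\le K_n,&&\forall n.\end{aligned}\tag{2}$$

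Let OPT be its optimal value. We delete users that no feasible solution serves. The *threshold* of a class of instances is the supremum of the ratios that randomized polynomial-time algorithms achieve on it in expectation. Statements about thresholds assume NP $\not\subseteq$ BPP.

**Definition 1.** Fix a constant $d$. An instance is:

- *regular* if (i) all services have the same $r_l$ and the same $\omega_l$, or (ii) no edge cloud can store more than $d$ services at once;
- *$m$-fine* if $\kappa_{l_u}\le K_c/m$ for every cell $c$ and every $u\in U_c$;
- *$(m,\rho)$-channelized*, for $0<\rho<1$, if each cell $c$ has an integer $m_c\ge m$ such that each of its users demands either exactly $K_c/m_c$ (a *wide* user) or at most $\rho K_c/m_c$ (a *narrow* user).

Every instance is 1-fine, and $(m,\rho)$-channelized instances are $m$-fine. Capacities may differ among edge clouds in all three classes.

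We record some facts about (1). The ratio in (1) equals $\alpha$ at $\mu=0$, decreases there, and tends to 1 as $\mu\to\infty$. Hence $\gamma_m<\alpha$, and the minimizer $\mu_m$ satisfies

$$\alpha e^{-\mu_m}=1-\gamma_m.\tag{3}$$

Increasing $m$ by one adds $\alpha$ to the numerator and 1 to the denominator, so $\gamma_m$ increases with $m$. Thus $0.428<\mu_m<\ln(e-1)<0.542$. Taking $\mu=1/2$ in (1) gives

$$\alpha-\gamma_m\ge\frac{0.064}{m+1/2}.\tag{4}$$

## III. Complexity Analysis

We reduce from Label Cover. An instance is a bipartite graph with sides $V,V'$, regular on each side, and a map $\pi_{vv'}:\Sigma\to\Sigma'$ for each edge. Labels $t\in\Sigma$ for $v$ and $t'\in\Sigma'$ for $v'$ satisfy the edge if $\pi_{vv'}(t)=t'$.

**Theorem III.1** ([10], [11]; see also [7])**.** For every $\zeta>0$ there are finite $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from those where every labeling satisfies at most a fraction $\zeta$.

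**Theorem III.2.** For every $m\ge1$, $\rho\in(0,1)$, and $\epsilon>0$, approximating (2) within $\gamma_m+\epsilon$ is NP-hard on $(m,\rho)$-channelized instances. This holds even if all $K_n$ are equal, $R_n=r_l=\omega_l=1$, $W_n=|U|$, and $\kappa_l$ takes two values.

*Proof.* Fix a rational $\mu>0$ and an integer $h>\max\{\mu,1/\rho\}$, and put $p=\mu/h$. Let $\Omega$ be a finite multiset in which 0 has frequency $p$ and each of $1,\ldots,h$ has frequency $(1-p)/h$. Set $K_n=mh$ for all $n$.

For each $v\in V$, create a *wide server* and a *narrow server*. These are edge clouds that cover no users. Each server has its own service for every label in $\Sigma$. Services of wide servers have $\kappa_l=h$, and those of narrow servers have $\kappa_l=1$.

Create one further edge cloud, with its cell, for every tuple $(v',v_1,\ldots,v_{2h},\chi)$. Here $v'\in V'$, the $v_j$ are neighbors of $v'$ with repetition allowed, and $\chi:\Sigma'\to\Omega$. For each $j$ and each $t\in\Sigma$, this cell contains:

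- $m$ users requesting service $t$ of the wide server of $v_j$, if $j\le h$ and $\chi(\pi_{v_jv'}(t))=j$;
- one user requesting service $t$ of the narrow server of $v_j$, if $j>h$ and $\chi(\pi_{v_jv'}(t))=0$.

A user's only candidate is the server owning its service. The construction has polynomial size.

We may assume that every server stores one of its own services. A placement is then a pair of labelings of $V$, one for each kind of server. In a given cell, let $s_j\in\Sigma'$ be the projected label of $v_j$, using the wide labeling for $j\le h$ and the narrow labeling otherwise. Put

$$I=|\{j\le h:\chi(s_j)=j\}|,\qquad J=|\{j>h:\chi(s_j)=0\}|.$$

The placement makes $mI$ wide users and $J\le h$ narrow users available in this cell. The best schedule therefore serves

$$J+\mathbb 1[I>0]\,\bigl(m-\mathbb 1[J>0]\bigr)\tag{5}$$

of them. We average (5) over a uniformly random tuple.

Suppose a labeling satisfies all edges, and use it for both kinds of servers. Then all $s_j$ coincide. So $(I,J)=(0,h)$ with probability $p$, and $(I,J)=(1,0)$ otherwise. The average is $\mu+(1-p)m$.

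Suppose instead that no labeling satisfies more than a fraction $\zeta$, and fix any placement. For $j\ne j'$ we have $\Pr[s_j=s_{j'}]\le\zeta$. Indeed, this probability is the expected fraction of satisfied edges when $V$ gets the labeling used at position $j$ and each $v'$ gets a random label distributed as $s_{j'}$.

Hence the $s_j$ are all distinct, except with probability at most $2h^2\zeta$. When they are distinct, the values $\chi(s_j)$ are independent, so $I$ and $J$ are independent binomial variables. The average of (5) is thus at most

$$\mu+\Bigl(1-\bigl(1-\tfrac{1-p}{h}\bigr)^h\Bigr)\bigl(m-1+(1-p)^h\bigr)+2h^2\zeta(m+h).$$

Choose $\mu$ close to $\mu_m$, then $h$ large, then $\zeta$ small. The ratio of the two averages falls below $\gamma_m+\epsilon$. □

## IV. Efficient Algorithms

Our algorithm solves a linear program (LP) and lets the servers sample their decisions independently. We first bound what independence costs in one cell.

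### A. Guarantees for a Single Cell

A set of users of the cell *fits* if its total bandwidth is within the cell's capacity. Let $f(S)$ be the size of a largest subset of $S$ that fits.

Let $(T_i)_i$ be a random tuple of disjoint user sets whose union $O$ always fits, and put $\lambda=\mathbb E|O|$. We call the indices $i$ *agents*. Let the sets $X_i$ be independent of one another and of $(T_i)_i$, with $X_i$ distributed as $T_i$. Put $X=\bigcup_iX_i$. The $X_i$ may overlap, and $X$ need not fit.

**Lemma IV.1.** $\mathbb Ef(X)\ge\lambda/2$.

*Proof.* Fix an order of the users by nondecreasing demand. Let $P(S)$ be the longest prefix of $S$ that fits, so that $|P(S)|=f(S)$. If $S\subseteq S'$, then $P(S')\cap S\subseteq P(S)$.

Credit agent $i$ with the users of $P(X)$ that lie in $X_i$ and in no other $X_j$. The credits total at most $f(X)$. Replacing $X_i$ by $T_i$ preserves the distribution of $i$'s credit. After this replacement, $i$ is credited with every user of $(T_i\cap P(X\cup O))\setminus X$. Summing over $i$ gives

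$$\mathbb Ef(X)\ge\mathbb E|P(X\cup O)\setminus X|\ge\mathbb E[f(X\cup O)-f(X)]\ge\lambda-\mathbb Ef(X).\qquad\square$$

The next lemma is a form of the random-clock argument of [12]. Write $\phi(Y\mid S)=\phi(S\cup Y)-\phi(S)$.

**Lemma IV.2.** Let each agent $i$ independently draw a set $Z_i$ and a uniform time $\tau_i\in[0,1]$, where the law of $Z_i$ given $\tau_i=t$ is piecewise constant in $t$. Let $Y_i^t$ be a fresh sample from this law, and let $Z(t)=\bigcup_{i:\tau_i\le t}Z_i$. For monotone submodular $\phi$ and all but finitely many $t$,

$$\frac{d}{dt}\mathbb E\phi(Z(t))\ge\sum_i\mathbb E\,\phi(Y_i^t\mid Z(t)).$$

*Proof.* The expectation is multilinear in the laws of the agents' contributions to $Z(t)$. Its derivative is $\sum_i\mathbb E\phi(Y_i^t\mid Z^{-i}(t))$, where $Z^{-i}(t)$ omits agent $i$. Enlarging $Z^{-i}(t)$ to $Z(t)$ cannot increase a marginal value. □

We now prove the inequality that matches Theorem III.2.

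**Theorem IV.3.** Suppose the cell has capacity $K$, and each user demands exactly $K/m$ or at most $\rho K/m$. Then $\mathbb Ef(X)\ge\gamma_m\lambda-2\rho\lambda^2$.

*Proof.* Let $\mathrm{nar}(S)$ and $\mathrm{wid}(S)$ count the narrow and wide users of $S$. Define

$$H(S)=\min\{m,\ \mathrm{wid}(S)+\min(\mathrm{nar}(S),1)\},\qquad \hat f(S)=H(S)+(\mathrm{nar}(S)-1)^+.$$

The function $H$ is monotone and submodular.

*Step 1: Passing to $\hat f$.* Let $M=\sum_i|X_i|$. If $M\le1/\rho$, the narrow users of $X$ fit in one channel, so $f(X)\ge\hat f(X)$. Otherwise, since each $X_i$ fits,

$$\hat f(X)-f(X)\le M-\max_i|X_i|\le\sum_i|X_i|\cdot\mathbb 1\bigl[M-|X_i|\ge\tfrac1{2\rho}\bigr].$$

By independence and Markov's inequality, the last sum has expectation at most $2\rho\lambda^2$. It remains to show that $\mathbb E\hat f(X)\ge\gamma\lambda$, where $\gamma=\gamma_m$.

*Step 2: The wide users.* Let $Q$ be the event that $O$ has $m$ wide users, in which case it has no narrow ones. Put

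$$q=\Pr[Q],\quad p=1-q,\quad\beta=1-e^{-q},\quad\mu=\mathbb E\,\mathrm{nar}(O),\quad P_0=\Pr[\mathrm{nar}(X)=0].$$

Then $\lambda=\mu+mq+\nu$, where $\nu=\mathbb E[\mathrm{wid}(O)\mathbb 1_{\bar Q}]\in[0,(m-1)p]$.

Generate each $X_i$ from its own copy of the whole tuple. Give it a uniform time in $(p,1]$ if that copy satisfies $Q$, and in $[0,p]$ otherwise. Monotone submodular functions satisfy $\sum_i\phi(T_i\mid S)\ge\phi(O)-\phi(S)$. By Lemma IV.2, $\Phi(t)=\mathbb E\phi(X(t))$ therefore satisfies

$$\Phi'+\Phi\ge\mathbb E[\phi(O)\mid\bar Q]\ \text{ on }(0,p),\qquad \Phi'+\Phi\ge\mathbb E[\phi(O)\mid Q]\ \text{ on }(p,1).$$

If $p=0$, taking $\phi=H$ gives $\mathbb EH(X)\ge\alpha m$, and we are done. Assume $p>0$.

Take $\phi=\min\{\mathrm{wid},m-1\}$ on the first interval. All narrow users of $X$ arrive by time $p$, so

$$\mathbb EH(X(p))\ge1-P_0+\nu(1-e^{-p})/p.$$

Taking $\phi=H$ on the second interval gives $\mathbb EH(X)\ge m\beta+e^{-q}\,\mathbb EH(X(p))$. Since $\mathbb E(\mathrm{nar}(X)-1)^+=\mathbb E\,\mathrm{nar}(X)-1+P_0$, we obtain

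$$\mathbb E\hat f(X)-\gamma\lambda\ge\mathbb E\,\mathrm{nar}(X)+\beta P_0-\gamma(\mu+q)+\Lambda,\tag{6}$$

where $\Lambda=(m-1)(\beta-\gamma q)+\nu\bigl((\alpha-\beta)/p-\gamma\bigr)$.

Put $\sigma=\alpha-\gamma\in(0,0.044)$, $\eta=\alpha-1/2=0.1321\ldots$, and $\psi(x)=(1-e^{-x})/x=\int_0^1e^{-xt}dt$. Then

$$\beta\ge q(\alpha+2\eta p),\qquad\psi(p)\ge1-\tfrac p2+\eta p^2=q+\alpha p-\eta pq.\tag{7}$$

The first inequality is the tangent bound for the convex function $\psi$ at 1. For the second, $\psi''$ decreases, so $(\psi(p)-1+p/2)/p^2$ decreases to its value $\eta$ at $p=1$.

The quantity $\Lambda$ is linear in $\nu$. At the two ends of the range of $\nu$ it equals $(m-1)(\beta-\gamma q)$ and $(m-1)\sigma$. Using (7), $\sigma\le2\eta$, and $q(1+p)\le1$, we get

$$\Lambda\ge(m-1)\sigma q(1+p).\tag{8}$$

*Step 3: The narrow users.* We claim that

$$\mathbb E\,\mathrm{nar}(X)+\beta P_0\ge\mu\psi(p)+\beta e^{-\mu}-0.117\,pq^2.\tag{9}$$

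This is clear for $\mu=0$, so let $\mu>0$. For each narrow user $u$ that can occur in $O$, put $x_{iu}=\Pr[u\in T_i]$ and $x_u=\sum_ix_{iu}\le p$. Let $p_i$ be the probability that $T_i$ contains a narrow user. Then $p_i\le\min\{p,\sum_ux_{iu}\}$, so

$$\theta\triangleq\frac{\sum_ip_i^2}{p\mu}\in[0,1].$$

We bound both terms on the left of (9) in terms of $\theta$.

If nonnegative numbers $\xi_i$ sum to $p$, and $s=\sum_i\xi_i^2$, then

$$\prod_i(1-\xi_i)\le e^{-p}(1-s/2).$$

To see this, take logarithms and use $-\ln(1-\xi)\ge\xi+\xi^2/2+\xi^3/3$, $\sum_i\xi_i^3\ge s^2$, and $-\ln(1-s/2)\le s/2+s^2/4$.

The function $t\mapsto1-\prod_i(1-t\xi_i)$ is concave on $[0,1]$ and vanishes at 0. With $\xi_i=px_{iu}/x_u$ and $t=x_u/p$, this gives

$$\Pr[u\in X]\ge x_u\psi(p)+\frac{pe^{-p}}2\sum_i\frac{x_{iu}^2}{x_u}.$$

By Cauchy–Schwarz, $\sum_ux_{iu}^2/x_u\ge p_i^2/\mu$. Summing over $u$ and using $e^{-p}\ge(2-p)/e$ yields

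$$\mathbb E\,\mathrm{nar}(X)\ge\mu\psi(p)+\frac{\theta p^2(2-p)}{2e}.\tag{10}$$

Next, the power series shows that $0\le1-(1-x)e^x\le x^2(1+x)/2$ on $[0,1]$. Together with $\mu e^{-\mu}\le1/e$, this gives

$$P_0\ge e^{-\mu}\prod_i(1-p_i)e^{p_i}\ge e^{-\mu}\Bigl(1-\frac{\theta p\mu(1+p)}2\Bigr)\ge e^{-\mu}-\frac{\theta p(1+p)}{2e}.\tag{11}$$

Finally, $\beta\le\alpha-p/e$ implies

$$\beta(1+p)-p(2-p)\le\alpha+(\alpha-1/e-2)p+\alpha p^2\le\alpha q^2.$$

Since $\alpha/(2e)<0.117$, inequalities (10) and (11) prove (9).

*Step 4: Combining the bounds.* Put $A=1-\gamma-(\eta-\sigma)p>0$ and $C=\alpha+2\eta p$. By (7), $\psi(p)-\gamma\ge qA$ and $\beta\ge qC$. Substituting (8) and (9) into (6) and extracting the factor $q$, it suffices to prove

$$A\mu+Ce^{-\mu}-\gamma+(m-1)\sigma(1+p)\ge0.117\,pq.\tag{12}$$

Let $D=Ce^{-\mu_m}$. By (3), $e^{-\mu_m}=(1/e+\sigma)/\alpha>1/2$ and $D=1-\gamma+2\eta pe^{-\mu_m}$. Hence

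$$0\le D-A\le\Bigl(\eta+\frac{2\eta}{e-1}\Bigr)p\le0.286\,p,\qquad D+A\ge2/e.$$

Minimizing over all real $\mu$, and using $\ln x\ge2(x-1)/(x+1)$ for $x\ge1$, we find

$$A\mu+Ce^{-\mu}\ge A\Bigl(1+\mu_m+\ln\frac DA\Bigr)\ge A\mu_m+D-\frac{(D-A)^2}{D+A}\ge A\mu_m+D-0.117p^2.$$

By (1), $(1-\gamma)\mu_m+\alpha e^{-\mu_m}-\gamma+(m-1)\sigma=0$. So the left side of (12) is at least $p\Gamma-0.117p^2$, where

$$\Gamma=\eta(2e^{-\mu_m}-\mu_m)+\sigma(m-1+\mu_m).$$

For $m=1$, we have $\mu_1=0.4286\ldots$ and $\Gamma>0.13$. For $m\ge2$, the first term exceeds $0.081$ because $\mu_m<\ln(e-1)$. By (4), the second is at least $0.064\cdot1.428/2.5>0.036$. Thus $\Gamma\ge0.117$, which proves (12). □

### B. LP Relaxation

Fix $\epsilon\le1/10$ with $1/\epsilon$ an integer. Put $\delta=\epsilon^3$ and $B=\max\{d,2/\delta^2\}$.

Service $l$ is *light* at edge cloud $n$ if $r_l\le\delta^2R_n$ and $\omega_l\le\delta W_n$, and *heavy* otherwise. In case (ii) of regularity, we instead declare all services heavy. A feasible solution uses at most $B$ heavy services at each edge cloud. In a regular instance, the services at a given edge cloud are all heavy or all light.

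**Agents and actions:** Each edge cloud $n$ has one *heavy agent* and $|U|$ *light agents*. An *action* selects a set of services and a nonnegative integer quota for each selected service in each cell, totaling at most $|U|$ per service. Its storage cost is the total size of the selected services. Its computation cost is $\omega_l$ per unit of quota for service $l$.

- The heavy agent may select at most $B$ heavy services, with costs at most $R_n$ and $W_n$.
- A light agent may select at most one light service, with computation cost at most $\delta W_n$.

An agent's actions are the source–sink paths of a polynomial-size acyclic graph. A path first chooses the services and then visits the cells in order, with its state recording the running quota totals. We represent distributions over actions by unit flows in this graph.

**Offers:** An *offer* $o$ to cell $c$ consists of an agent and a nonzero quota vector of that agent for $c$. Let $|o|$ be its total quota, and let $E_c$ be the polynomial-size set of all offers to $c$. The probability $z_o$ that $o$ is made is linear in the flows, as are the expected costs.

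For $S\subseteq E_c$, let $M_l(S)$ be the largest number of users of service $l$ in cell $c$ that can be assigned to offers in $S$, respecting quotas and candidates. This is a transversal matroid rank of the offered quota units, so it is monotone and submodular. Define

$$f_c(S)=\max\Bigl\{\sum_lk_l:\ k_l\in\mathbb Z,\ 0\le k_l\le M_l(S),\ \sum_l\kappa_lk_l\le K_c\Bigr\},$$

and let $g_c(S)$ be the same maximum over real $k_l$. Both are computed by bipartite matching and then taking the smallest demands first.

**Lemma IV.4.** The function $g_c$ is monotone and submodular, and $f_c=\lfloor g_c\rfloor$. In an $m$-fine instance, $f_c\ge\frac m{m+1}g_c$.

*Proof.* Monotonicity is clear. The smallest-first solution has at most one fractional user, and if it has one, at least $m$ whole users precede it. This proves both statements about $f_c$.

By LP duality, $g_c(S)=\min_{\tau\ge0}G(\tau,S)$, where $G(\tau,S)=\tau K_c+\sum_l(1-\tau\kappa_l)^+M_l(S)$. For $\tau\ge\tau'$, monotonicity and submodularity of each $M_l$ give

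$$G(\tau,S\cup S')+G(\tau',S\cap S')\le G(\tau,S)+G(\tau',S').$$

Take $\tau,\tau'$ to be minimizers for $S,S'$, exchanging the two sets if necessary. □

**Constraints:** Call $S\subseteq E_c$ *full* if its offers come from distinct agents and $f_c(S)=\sum_{o\in S}|o|$. Subsets of full sets are full. Introduce a variable $w_{cS}\ge0$ for each full $S\subseteq E_c$ with $|S|\le1/\epsilon^2$, and write $\lambda_c=\sum_{o\in E_c}z_o|o|$. The LP maximizes $\sum_c\lambda_c$ subject to the following.

- **(C1)** Each agent has a unit flow. The light agents of $n$ have total expected storage cost at most $(1+2\delta)R_n$ and total expected computation cost at most $W_n$.
- **(C2)** For each cell $c$, $\sum_Sw_{cS}\le1+\epsilon^2\lambda_c$, and $\sum_{S\ni o}w_{cS}=z_o$ for all $o\in E_c$.
- **(C3)** For each cell $c$ and each $S\subseteq E_c$, $\ \lambda_c\le g_c(S)+\sum_{o\in E_c}z_o\,g_c(\{o\}\mid S)$.

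Constraints (C2) let us apply Section IV-A to cells with small $\lambda_c$. Constraints (C3) are the standard submodular inequalities (see [12]), and handle the remaining cells.

**Lemma IV.5.** The LP has a solution of value OPT.

*Proof.* Take an optimal solution of (2) with no unused replicas. At each edge cloud $n$, give the heavy services and their users to the heavy agent.

Split the users of each light replica into groups of computation cost at most $\delta W_n$, such that all groups but the last cost at least $\delta W_n/2$. Give each group to its own light agent. There are at most $2/\delta$ groups other than last ones, so the extra storage cost is at most $2\delta R_n$. Setting quotas equal to the numbers of users served satisfies (C1), with value OPT.

The offers to cell $c$ form a full set of at most $\lambda_c$ offers. Partitioning it into at most $\lceil\epsilon^2\lambda_c\rceil$ sets of size at most $1/\epsilon^2$ satisfies (C2). Its $g_c$-value is at least $\lambda_c$, so Lemma IV.4 gives (C3). □

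Given flows, let every agent independently sample an action and an independent uniform time. Let $Z_c(t)$ be the set of offers made to $c$ by agents with time at most $t$.

**Lemma IV.6.** In randomized polynomial time, with probability at least $1-\epsilon$, we can find a point of value at least OPT that satisfies (C1) and (C2) and has the following property. For each $c$ and uniform $t\in[0,1]$, constraint (C3) fails for $S=Z_c(t)$ with probability at most $\epsilon$.

*Proof.* For $k=|U|,|U|-1,\ldots,0$, run the ellipsoid method [13] on the LP constraints together with $\sum_c\lambda_c\ge k$. At each query point, first check all constraints other than (C3). If they hold, draw polynomially many samples of $Z_c(t)$ for each cell, and return a violated constraint if a sample yields one. Otherwise accept the point and stop.

Every returned constraint is valid and has polynomial encoding length. By Lemma IV.5, some point is therefore accepted with $k\ge\mathrm{OPT}$. A point lacking the stated property passes $s$ samples per cell with probability at most $(1-\epsilon)^s$. A union bound over the polynomially many queries completes the proof. □

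### C. Approximation Algorithm

**Algorithm 1: Rounding by Independent Offers**

1. Compute a point as in Lemma IV.6.
2. Let each agent independently sample an action, and discard it with probability $\epsilon$.
3. At each edge cloud whose light agents together exceed $R_n$ or $W_n$, cancel all their actions.
4. In each cell $c$, schedule $f_c(S)$ users, where $S$ is the set of remaining offers.
5. At each edge cloud, keep either the heavy agent's services and users or those of the light agents, whichever serve more users.

The output is feasible, because each alternative in Step 5 respects $R_n$ and $W_n$. The running time is polynomial for fixed $\epsilon$ and $d$.

**Theorem IV.7.** On regular instances, Algorithm 1 serves at least $(\varrho-12\epsilon)\,\mathrm{OPT}$ users in expectation, where

- (a) $\varrho=\max\{1/2,\ \alpha m/(m+1)\}$ if the instance is $m$-fine;
- (b) $\varrho=\gamma_m$ if the instance is $(m,\rho)$-channelized with $\rho\le\epsilon^2$.

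Without regularity, half of these guarantees hold. In particular, the ratio is at least $1/4-6\epsilon$ on every instance of (2).

*Proof.* Assume Step 1 succeeds, which costs at most $\epsilon$ in the ratio. After Step 2, the offers to cell $c$ are distributed as $Z_c\triangleq Z_c(1-\epsilon)$. We first show that

$$\mathbb Ef_c(Z_c)\ge(\varrho-3\epsilon)\lambda_c.\tag{13}$$

Let $v(t)$ be the probability that (C3) fails for $Z_c(t)$, so that $\int_0^1v\le\epsilon$. By Lemma IV.2, $\Phi(t)=\mathbb Eg_c(Z_c(t))$ satisfies $\Phi'+\Phi\ge\lambda_c(1-v(t))$. Integrating gives

$$\mathbb Eg_c(Z_c)\ge(1-e^{-(1-\epsilon)}-\epsilon)\lambda_c\ge(\alpha-2\epsilon)\lambda_c.$$

Lemma IV.4 now proves (13) for $\varrho=\alpha m/(m+1)$. If $\lambda_c>1/\epsilon$, then $f_c\ge g_c-1$ proves (13) even for $\varrho=\alpha$.

Suppose $\lambda_c\le1/\epsilon$. By (C2), the numbers $(1-\epsilon)w_{cS}$ sum to at most 1. Draw a full set $S$ with these probabilities, taking $S=\emptyset$ otherwise. Fix a schedule that fills all quotas of $S$, and let $T_i$ be the set of users it assigns to agent $i$. This is a tuple as in Section IV-A, with $\lambda=(1-\epsilon)\lambda_c$.

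Now let each agent independently draw a copy of its offer in $S$ together with its set $T_i$. By (C2), the drawn offers are distributed as $Z_c$. They can serve every subset of the drawn users that fits. Lemma IV.1 thus gives (13) for $\varrho=1/2$. In case (b), Theorem IV.3 gives (13), because $\gamma_{m_c}\ge\gamma_m$ and $2\rho\lambda_c\le2\epsilon$.

Next consider Step 3. Condition on the action of one light agent of $n$, and measure either resource as a fraction of its capacity. That agent uses at most $\delta$. The other light agents' total has mean at most $1-\epsilon+2\delta$ and variance at most $\delta$. An overflow requires a deviation of at least $\epsilon-3\delta\ge\epsilon/2$.

By Chebyshev's inequality for both resources, the action is canceled with probability at most $8\epsilon$. Removing an offer $o$ lowers $f_c$ by at most $|o|$. So Step 3 loses at most $8\epsilon\sum_c\lambda_c$ in expectation.

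Step 5 loses nothing on regular instances and at most half otherwise. Summing (13) over cells and using $\sum_c\lambda_c\ge\mathrm{OPT}$ completes the proof. □

The instances in Theorem III.2 are regular. Combining the two theorems with (4) gives the following.

**Corollary IV.8.** The threshold of regular $(m,\rho)$-channelized instances lies in $[\gamma_m-O(\sqrt\rho),\ \gamma_m]$, uniformly in $m$. The threshold of regular $m$-fine instances is at least $1/2$ and equals $1-1/e-\Theta(1/m)$.

## V. Extension to Weighted Case

A remark in [1] suggests weighting requests by the cost that they save. Suppose that serving a request for service $l$ earns $b_l\ge0$. We can then determine the threshold with no restriction on bandwidth demands.

**Theorem V.1.** With service weights, regular instances admit a randomized $(1/2-\epsilon)$-approximation for every fixed $\epsilon>0$, and approximating them within $1/2+\epsilon$ is NP-hard.

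*Proof.* For hardness, use the construction of Theorem III.2 with $m=1$ and a large integer $\mu$. Give wide services weight $\mu$ and narrow services weight 1. A cell then earns $\max\{J,\ \mu\mathbb 1[I>0]\}$.

In the satisfiable case the average is $(2-p)\mu$. In the other case it is at most $\mu+\sqrt\mu+2h^3\zeta$, since a binomial variable with mean $\mu$ has variance at most $\mu$. Choosing $\mu$, $h$, and $\zeta$ in turn brings the ratio below $1/2+\epsilon$.

For the algorithm, round weights down to multiples of $\epsilon b_{\max}/|U|$, where $b_{\max}\le\mathrm{OPT}$ is the largest weight of a user. This loses at most $\epsilon\,\mathrm{OPT}$, and lets us treat weights as polynomially bounded integers. Measure $|o|$, $\lambda_c$, and $f_c$ by weight. Let $f_c(S,k)$ denote $f_c(S)$ with capacity $k$ in place of $K_c$. Following the *deletion sensitivity* of [9], define

$$\Delta_K(o\mid S)=\max_{0\le k\le K}\bigl[f_c(S+o,k)-f_c(S,k)\bigr].$$

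This is computable by the knapsack dynamic program over total weight. We check that the two properties proved in [9] for single items extend to offers.

*First, $\Delta_K(o\mid S)$ is nonincreasing in $S$.* Let $F(\mathbf M,k)$ be the knapsack optimum with $M_l$ items of each type $l$. The quantity $\max_{k\le K}[F(\mathbf M+\mathbf D,k)-F(\mathbf M,k)]$ is nondecreasing in $\mathbf D$. It is nonincreasing in $\mathbf M$, because adding an item of type $l$ applies the same operation $F(k)\mapsto\max\{F(k),\ b_l+F(k-\kappa_l)\}$ to both terms, with $F=-\infty$ at negative capacities. As $S$ grows, $\mathbf M(S)$ increases, and $\mathbf D=\mathbf M(S+o)-\mathbf M(S)$ decreases by submodularity.

*Second, $\sum_{o\in S}\Delta_K(o\mid S-o)\le f_c(S,K)$ for all $K$.* Use induction on $|S|$. Choose a maximizing capacity for each $o\in S$, and let $o^*$ have the largest one, $k$. Its term equals $f_c(S,k)-f_c(S-o^*,k)$. Each other term equals $\Delta_k(o\mid S-o)$, which is at most $\Delta_k(o\mid S-o^*-o)$. By induction, these sum to at most $f_c(S-o^*,k)$.

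Write $\Delta=\Delta_{K_c}$. Drop (C2), and replace (C3) by

$$\lambda_c\le f_c(S)+\sum_{o\in E_c}z_o\,\Delta(o\mid S).\tag{14}$$

The solution constructed in Lemma IV.5 satisfies (14): add its offers to $S$ one at a time and use the first property. Run the procedure of Lemma IV.6 over the possible total weights, sampling $S=Z_c=Z_c(1-\epsilon)$. On success, (14) fails for $Z_c$ with probability at most $\epsilon$. The two properties and the independence of the agents give

$$\begin{aligned}\mathbb Ef_c(Z_c)&\ge\mathbb E\sum_{o\in Z_c}\Delta(o\mid Z_c-o)\ge(1-\epsilon)\sum_oz_o\,\mathbb E\Delta(o\mid Z_c)\\&\ge(1-\epsilon)\bigl((1-\epsilon)\lambda_c-\mathbb Ef_c(Z_c)\bigr).\end{aligned}$$

Hence $\mathbb Ef_c(Z_c)\ge(1/2-\epsilon)\lambda_c$. Steps 3–5, now counting weight, are analyzed as before. Rescaling $\epsilon$ completes the proof. □

## VI. Conclusion

Unequal bandwidth demands alone push the approximability of SPRS below $1-1/e$. For regular instances, we determined the threshold for channelized links in the limit of vanishing narrow demands, and for arbitrary demands with service weights. We also gave a constant-factor approximation for the fully heterogeneous problem. The running times are polynomials of high degree, and we have not evaluated the algorithms experimentally.

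Two questions remain. The first is whether $\gamma_1$ is the threshold for all unweighted regular instances. By the proof of Theorem IV.7, it would suffice to replace $1/2$ by $\gamma_1$ in Lemma IV.1. The second is whether the hardness persists when every edge cloud is a candidate for every user, since our reduction relies on restricted candidate sets.
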